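\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PT}{\mathcal{P}\times\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hq}{\hat{\mathbf{q}}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{extheorem}{Theorem}

\title{Optimal complexity estimates for POD-DL-ROMs: matching bounds on snapshots and network size, independent of the POD dimension}
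\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A POD-DL-ROM approximates the solution of a parametrized, time-dependent PDE by a proper orthogonal decomposition (POD) whose coefficients are produced by a reduced network and a decoder. Brivio, Fresca, Franco and Manzoni proved that it can reach a relative error $\varepsilon$ with probability $1-\delta$, if the solution is Lipschitz in time and in the $p$ parameters and the POD coefficients admit an exact decoder of smoothness $s$. We determine the worst-case cost of this guarantee. On regular parameter domains, it takes of the order of {\em (i)} $\varepsilon^{-2p/(p+2)}\log(2/\delta)+\varepsilon^{-p/s}$ random trajectories, up to a logarithmic factor when $s=1+p/2$, and {\em (ii)} $\varepsilon^{-1}$ snapshots per trajectory. For $s\ge3$, which covers the range of the original theorem, it takes {\em (iii)} $\varepsilon^{-(p+1)}/\log^2(1/\varepsilon)$ weights at logarithmic depth, and $\varepsilon^{-(p+1)/2}$ weights at unrestricted depth. These orders are both sufficient and necessary, and no constant depends on the POD dimension or on the full order dimension. The main tool is a uniform estimate of the POD sampling error that can beat the Monte Carlo rate, with no spectral gap or sub-Gaussian hypothesis.
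\end{abstract}

\noindent{\small\textbf{Keywords} Reduced order modeling, proper orthogonal decomposition, sample complexity, ReLU networks, lower bounds}

\section{Introduction}

Discretizing a parametrized PDE leads to a full order model (FOM) with a large number $N_h$ of unknowns. When its solution $\bu(\muv,t)$ is needed for many parameters $\muv\in\R^p$, it is replaced by a reduced order model (ROM) built from precomputed snapshots. The POD-DL-ROM technique of Fresca and Manzoni \cite{FM} extracts $N$ POD modes from $N_s$ trajectories of $N_t$ snapshots each. A reduced network then sends $(\muv,t)$ to $n$ latent coordinates, and a decoder turns these into the $N$ modal coefficients.

Two costs govern the method: the number of snapshots and the number of weights. This paper finds the optimal order of both, in the setting of the error analysis of Brivio, Fresca, Franco and Manzoni \cite{BFFM}.

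\subsection{Earlier work and known estimates}

Our starting point is Theorem 3.3 of \cite{BFFM}, whose hypotheses are recalled in Section~\ref{sec:setting}. Throughout, $d=p+1$ and $\Lambda=1+\log(1/\varepsilon)$.

\begin{extheorem}[Brivio et al.\ \cite{BFFM}]
Let $\bu$ be Lipschitz and bounded away from zero, and let $N$ be given by \eqref{eq:rule}. Suppose that the POD coefficients admit a perfect embedding with a decoder of smoothness $s$ and an encoder of smoothness $s'$, where $s\gg s'\ge2$. Given enough snapshots, with probability greater than $1-\delta$ there is a POD-DL-ROM with relative error below $\varepsilon$, $O(\Lambda)$ layers, $O(N\varepsilon^{-n/(s-1)}\Lambda)$ weights in the decoder and $O(\varepsilon^{-d}\Lambda)$ weights in the reduced network.
\end{extheorem}

The theorem does not quantify the number of snapshots. The sampling error $O(N_s^{-1/4}+N_t^{-1/2})$ derived in the same paper points to $N_s\sim\varepsilon^{-4}$ and $N_t\sim\varepsilon^{-2}$. Three lines of work bear on these estimates.
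\begin{itemize}
\item[(i)] Kotowski and Ohlberger \cite{KO} extend the analysis to parameter-dependent bases, and use the theorem above as their benchmark for POD-DL-ROMs. Franco and Brugiapaglia \cite{FB} treat trained convolutional ROMs for holomorphic solution maps.
\item[(ii)] For empirical POD, the excess squared error is $O(\sqrt{N/N_s})$ \cite{BHKS,Lan}. Under spectral assumptions, the rate for the squared error improves to at best $N_s^{-1}$ in \cite{BBZ,RCR}. The relative bounds of \cite{MW} require sub-Gaussian moment equivalence, which does not hold uniformly over Lipschitz maps.
\item[(iii)] Optimal ReLU approximation rates are known for scalar functions \cite{Y18,SYZ,Sie,Nag}, and networks adapt to the intrinsic dimension of their inputs \cite{NI}. Applied to each output of the decoder, these results retain the factor $N$.
\end{itemize}
From the last group we use the following consequence of \cite[Theorem 1.1]{SYZ}.

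\begin{extheorem}[Shen, Yang and Zhang \cite{SYZ}]
For all integers $a,\ell\ge1$, a $1$-Lipschitz function on $[0,1]^d$ can be approximated uniformly within $C_d(a^2\ell^2\log(a+2))^{-1/d}$ by a ReLU network of width at most $C_da$ and depth at most $C_d\ell$.
\end{extheorem}

\subsection{Main idea and outline}

The POD space depends on the sample, so the sampling error must be controlled uniformly over subspaces. We do this with a complexity measure that records how well the projected solution can be compressed \emph{in the Lipschitz norm}. For $s>1+p/2$ this measure is bounded whatever the value of $N$, and the sampling error is
\[
O\bigl(N_s^{-1/2-1/p}+N_t^{-1}\bigr).
\]
The exponent has a simple meaning. A feature missed by the sample typically occupies a volume of at most $N_s^{-1}$, so Lipschitz continuity limits its height to $N_s^{-1/p}$.

A smooth exact decoder also forces the POD eigenvalues to decay. Only $O(\varepsilon^{-d/s})$ modes then have to be decoded. For $s\ge3$ the whole model costs no more than a single scalar Lipschitz function.

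Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the error decomposition, the lower bounds and the main result, Theorem~\ref{thm:upper}. Section~\ref{sec:comp} compares these with earlier estimates. The auxiliary propositions are proved in Appendix~\ref{app}.

\section{The POD-DL-ROM setting}\label{sec:setting}

\subsection{Statement of the problem}

Let $\cP\subset\R^p$ be compact, let $\mathcal T=[0,T]$, and let $\bu:\PT\to\R^{N_h}$ be the FOM solution. Vectors carry the Euclidean norm. For a matrix $\bW$ with orthonormal columns and a measurable coefficient map $\hq$, the relative error is
\[
\cE_R=\cE_R(\bW\hq)=\Bigl(\int_{\PT}\frac{\|\bu-\bW\hq\|^2}{\|\bu\|^2}\,d(\muv,t)\Bigr)^{1/2}.
\]
In a POD-DL-ROM, $\bW$ is the POD matrix $\bV$ and $\hq=\psi\circ\phi$. The reduced network $\phi:\R^d\to\R^n$ and the decoder $\psi:\R^n\to\R^N$ are ReLU networks. Their \emph{active weights} are their nonzero weights and biases, on whose magnitude no bound is imposed. Since $x=x_+-(-x)_+$, networks can be concatenated at the price of a universal factor in the number of weights, and a scalar can be carried through a layer with $O(1)$ weights.

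\subsection{POD and the truncation rule}

Let $\mathbf U$ have the columns $\bu(\muv_i,t_k)$, $i\le N_s$, $k\le N_t$. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of $|\PT|(N_sN_t)^{-1}\mathbf U\mathbf U^T$. With $m=\min\|\bu\|$, the POD dimension of \cite{BFFM} is
\begin{equation}\label{eq:rule}
N=\min\Bigl\{j\ge1:\ \sum_{i>j}\sigma_i^2\le m^2\varepsilon^2/9\Bigr\},
\end{equation}
and $\bV$ collects the first $N$ eigenvectors. Its columns lie in the span of the snapshots. For any $\bW$ with orthonormal columns we set
\[
\cE_{POD}(\bW)^2=\frac{|\PT|}{m^2N_sN_t}\,\|\mathbf U-\bW\bW^T\mathbf U\|_F^2 .
\]
If $\bW$ collects the first $j$ eigenvectors, this equals $m^{-2}\sum_{i>j}\sigma_i^2$.

\subsection{Two notions of reducibility}

Fix integers $n,s\ge1$ and constants $C_1,C_2>0$, and put $d_*=\min\{n,d\}$.

\begin{definition}\label{def:adm}
A matrix $\bW$ with orthonormal columns is \emph{admissible} if $\bW^T\bu=\Psi_*\circ\phi_*$, where $\phi_*:\PT\to\R^n$ is $LC_1$-Lipschitz, $L$ being the Lipschitz constant of $\bu$, and $\Psi_*$ is of class $W^{s,\infty}$ on $\R^n$ with $\|D^\alpha\Psi_*\|\le C_2$ for $|\alpha|\le s$.
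\end{definition}

The \emph{perfect embedding} hypothesis of \cite{BFFM} asks in addition that $\phi_*=\Psi_*'(\bV^T\bu)$ for a smooth encoder $\Psi_*'$. As in the proof given there, $C_1$ bounds the Lipschitz constant of $\Psi_*'$. Our upper bounds need only admissibility, while our lower bounds hold even under perfect embedding. Deleting columns of an admissible matrix preserves admissibility.

For a map $g$ from $\cP$ to a Euclidean space, let $\|g\|_{\Lip}$ be the maximum of $\sup\|g\|$ and the Lipschitz constant of $g$.

\begin{definition}
Let $\omega=(\omega_j)_{j\ge0}$ be nonnegative and nonincreasing, with $\omega_0>0$. The map $g$ has \emph{profile} $\omega$ if there are subspaces $\{0\}=F_0\subset F_1\subset\cdots$, with orthogonal projections $Q_j$, such that
\[
\dim F_j\le2^j,\qquad \|(I-Q_j)g\|_{\Lip}\le\omega_j\qquad(j\ge0).
\]
The \emph{size} of the profile is $\kappa=\sum_{j=0}^J2^{j/2}\omega_j$, where $J=\lceil\log_2N_s\rceil$.
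\end{definition}

\section{Main results}\label{sec:main}

We first derive an error decomposition that holds for any coefficient map. We then prove the lower bounds, and finally the upper bounds that match them. Two assumptions are in force throughout.

\begin{assumption}[Sampling]\label{ass:s}
The set $\cP$ has positive volume, $\muv_1,\dots,\muv_{N_s}$ are independent with the uniform law $\rho$ on $\cP$, and $t_k=kT/N_t$. Moreover, for some $c_{\cP}>0$,
\begin{equation}\label{eq:dens}
\rho(B(\muv,h))\ge c_{\cP}h^p\qquad(\muv\in\cP,\ 0<h\le1).
\end{equation}
\end{assumption}

\begin{assumption}[Solution map]\label{ass:u}
The map $\bu$ is $L$-Lipschitz and $0<m\le\|\bu\|\le M$.
\end{assumption}

Only \eqref{eq:dens} is absent from \cite{BFFM}. It holds for boxes, convex bodies and closures of bounded Lipschitz domains, and it is needed only for the sample size (Remark~\ref{rem:compact}). The letter $h$ always denotes an auxiliary length, unrelated to the FOM mesh. Constants $c,C>0$ may change from line to line and depend only on $\cP,T,m,M,L,n,s,C_1,C_2$.

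Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and set
\[
\theta=\frac p{p+2},\qquad \D f=\int f\,d\rho-\frac1{N_s}\sum_{i=1}^{N_s}f(\muv_i).
\]
A scalar function with $\|g\|_{\Lip}\le K$ satisfies
\begin{equation}\label{eq:GN}
\sup g^2\le CK^{2\theta}\|g\|_\rho^{2(1-\theta)}.
\end{equation}
Indeed, if $a=\max|g|$, then $|g|\ge a/2$ within distance $a/(2K)\le1$ of a maximizer, so that $\|g\|_\rho^2\ge ca^{p+2}K^{-p}$.

We need three auxiliary results, proved in Appendix~\ref{app}. The first is the technical core of the paper. Suprema over projections may be restricted to countable dense subfamilies, and so are measurable.

\begin{proposition}\label{prop:mc}
Fix $t\in\mathcal T$, $\gamma\in(0,1)$ and a profile $\omega$ of size $\kappa$. Let $\mathcal A$ be a nonempty deterministic family of orthogonal projections $P$ such that $P\bu(\cdot,t)$ has profile $\omega$. Put $f_P=\|(I-P)\bu(\cdot,t)\|^2$. If $N_s\ge C_\gamma$, then
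\[
\E\sup_{P\in\mathcal A}\Bigl(\D f_P-\gamma\int f_P\,d\rho\Bigr)\le C_\gamma\,\kappa^2N_s^{-1-2/p}.
\]
\end{proposition}

\begin{proposition}\label{prop:red}
Let $\bW$ be admissible.
\begin{itemize}
\item[(i)] For every $t$, the map $\bW^T\bu(\cdot,t)$ has profile $\omega_j=C2^{-j(s-1)/p}$.
\item[(ii)] For $0<h\le1$, all values of $\bW^T\bu$ lie within $Ch^s$ of a subspace of dimension at most $Ch^{-d_*}$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:dec}
Let $0<h\le1/2$ and $\ell\ge1$. Let $\Psi_*,\phi_*$ be associated with an admissible matrix having $N_0\le Ch^{-d_*}$ columns. There is a ReLU network $\psi$ such that $\|\psi-\Psi_*\|\le Ch^s$ on the closed $h$-neighborhood of $\phi_*(\PT)$. It has at most $C(\ell+\log h^{-1})$ layers, and its number of active weights is at most
\[
C\bigl(\ell^{-1}N_0h^{-d_*}\log h^{-1}+h^{-d_*}+N_0\log^2h^{-1}\bigr).
\]
\end{proposition}

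\subsection{A uniform error decomposition}

\begin{theorem}\label{thm:dec}
Fix $\delta\in(0,1)$ and a profile $\omega$ of size $\kappa$. With probability greater than $1-\delta$, the following holds for every $\bW$ with orthonormal columns such that $\bW^T\bu(\cdot,t)$ has profile $\omega$ for all $t$, and for every $\hq$:
\[
\cE_R(\bW\hq)\le\cE_S+\sqrt2\,\cE_{POD}(\bW)+\cE_{NN},
\]
where
\begin{itemize}
\item $\cE_S=C\bigl(\kappa+(\log(2/\delta))^{1/2+1/p}\bigr)N_s^{-1/2-1/p}+CN_t^{-1}$ is the sampling error;
\item $\cE_{NN}=m^{-1}|\PT|^{1/2}\sup_{\PT}\|\bW^T\bu-\hq\|$ is the network error.
\end{itemize}
\end{theorem}

\begin{proof}
For the projections $P=\bW\bW^T$ in question, put
\[
g_P=\frac1{N_t}\sum_{k}\|(I-P)\bu(\cdot,t_k)\|^2,\qquad R_P=\int g_P\,d\rho,\qquad \hat R_P=R_P-\D g_P.
\]
Let $\tau_0=C_0\bigl(\kappa^2+(\log(2/\delta))^{1/\theta}\bigr)N_s^{-1/\theta}$, with $C_0$ large. We claim that, with probability greater than $1-\delta$,
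\begin{equation}\label{eq:rel}
R_P\le2\hat R_P+\tau_0\qquad\text{for all these }P.
\end{equation}
For bounded $N_s$ this follows from $R_P\le M^2$, so we may assume that Proposition~\ref{prop:mc} applies with $\gamma=1/32$.

For $\tau\ge\tau_0$, let $Z_\tau=\sup\{\D g_P:R_P\le\tau\}$; values of $\tau$ for which this set is empty can be ignored. Averaging Proposition~\ref{prop:mc} over the times $t_k$ gives
\[
\E Z_\tau\le\tau/32+C\kappa^2N_s^{-1/\theta}\le\tau/16 .
\]
Since $\|\sqrt{g_P}\|_{\Lip}\le\max\{M,L\}$, inequality \eqref{eq:GN} shows that $0\le g_P\le U:=C\tau^{1-\theta}$ when $R_P\le\tau$. The variance of $g_P$ is then at most $U\tau$. For functions with this range and variance, Bousquet's inequality \cite{Bou} gives
\[
Z_\tau\le2\E Z_\tau+\sqrt{2U\tau\xi/N_s}+4U\xi/(3N_s)
\]
with probability at least $1-\exp(-\xi)$, for every $\xi>0$. With $\xi=cN_s\tau^\theta$ and $c$ small, the right side is at most $\tau/4$.

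Apply this with $\tau=2^i\tau_0$, $i\ge1$. For $C_0$ large, the failure probabilities sum to at most $\sum_{i\ge1}(\delta/2)^{2i}<\delta$. Outside these events, $2^{i-1}\tau_0<R_P\le2^i\tau_0$ implies $\D g_P\le2^{i-2}\tau_0<R_P/2$. This proves \eqref{eq:rel}.

Finally, rounding $t$ up to the next grid point changes $\bu$ by at most $LT/N_t$. Hence
\[
\cE_R\le m^{-1}|\PT|^{1/2}\bigl(R_P^{1/2}+LT/N_t\bigr)+\cE_{NN}.
\]
Insert \eqref{eq:rel} and use $\cE_{POD}(\bW)^2=m^{-2}|\PT|\hat R_P$.
\end{proof}

\begin{remark}\label{rem:lip}
No embedding hypothesis is needed here. All matrices with at most $N$ columns share the profile equal to $\max\{M,L\}$ for $2^j\le N$ and to $0$ afterwards. Thus, for any Lipschitz solution map, prescribed $N$ and fixed $\delta$,
\[
\cE_S=O\bigl(\min\{N,N_s\}^{1/2}N_s^{-1/2-1/p}+N_t^{-1}\bigr).
\]
\end{remark}

\subsection{Lower bounds for snapshots and weights}

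\begin{theorem}\label{thm:lower}
Let $\cP=[0,1]^p$, $T=1$, $m=1$, $n\ge d$ and $s\ge1$. There are constants $M,L,C_1,C_2,c,\varepsilon_0$, depending only on $p,n,s$, such that the following holds for $0<\varepsilon<\varepsilon_0$ and $0<\delta\le1/2$.
\begin{itemize}
\item[(i)] Suppose that $N_t\le c\varepsilon^{-1}$ or $N_s\le c\bigl(\varepsilon^{-2p/(p+2)}\log(2/\delta)+\varepsilon^{-p/s}\bigr)$. Then, for some $\bu$ satisfying Assumption~\ref{ass:u}, with probability greater than $\delta$ the perfect embedding hypothesis holds and $\cE_R(\bV\hq)\ge\varepsilon$ for every $\hq$.
\item[(ii)] Let $1\le\ell\le\infty$. For some $\bu$ satisfying Assumption~\ref{ass:u} and for every sample, the perfect embedding hypothesis holds, and a ReLU network $\hq$ with at most $\ell$ layers and $\cE_R(\bV\hq)<\varepsilon$ has at least
\[
c\max\bigl\{\varepsilon^{-d/2},\ \varepsilon^{-d}/(\ell\Lambda)\bigr\}
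\]
active weights.
\end{itemize}
In both cases the encoder has derivatives bounded by $C_1$ up to order $s$.
\end{theorem}

\begin{proof}
Three of the four examples have the form $\bu=(1,g)$, with $g$ scalar, $1$-Lipschitz and $|g|\le1$. Then $N\le2\le n$, and a perfect embedding is given by the inclusion $\R^N\to\R^n$ and the coordinate projection, multiplied by smooth cutoffs. If $g$ vanishes at all the snapshots, then $\bV=\pm(1,0)^T$ and $\cE_R^2\ge\frac12\int g^2$.

\emph{Time steps.} Let $g$ be the distance from $t$ to $\{0,t_1,\dots,t_{N_t}\}$. Then $\cE_R^2\ge1/(24N_t^2)$, which settles the case $N_t\le c\varepsilon^{-1}$.

\emph{One spike.} Let $g=(a-\|\muv\|_\infty)_+$, with $a=C\varepsilon^{2/(p+2)}\le1/2$ chosen so that $\int g^2=2\varepsilon^2$. The sample misses $[0,a]^p$ with probability $(1-a^p)^{N_s}\ge\exp(-2a^pN_s)$. This exceeds $\delta$ if $N_s\le c_1\varepsilon^{-2\theta}\log(2/\delta)$, for a suitable $c_1>0$.

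\emph{Many bumps.} Taking $c\le c_1/2$, it remains in (i) to treat $c_1\varepsilon^{-2\theta}\le N_s\le2c\varepsilon^{-p/s}$. In particular, $N_s$ is large. Let $1/h=\lceil(2N_s)^{1/p}\rceil$, and let $\varphi\ne0$ be smooth and supported in $(0,1)^p$. For $\muv\in\R^p$ set
\[
\bu(\muv)=(1,\muv,\mathbf g(\muv)),\qquad \mathbf g(\muv)=\bigl(h^s\varphi(\muv/h-\nu)\bigr)_{\nu\in\{0,\dots,1/h-1\}^p}.
\]
The supports are disjoint, so the derivatives of $\mathbf g$ up to order $s$ are bounded uniformly in $h$. We scale $\varphi$ so that $\|D\mathbf g\|\le1/4$. At least half of the components of $\mathbf g$ vanish on the sample, and the same components of $\bV\hq$ vanish identically. Hence $\cE_R\ge c_2h^s\ge\varepsilon$ if $c$ is small.

To build the embedding, let $P=\bV\bV^T$, let $E$ be the inclusion of the first $p+1$ coordinates, and let $A$ extract the $\muv$-block. With probability greater than $1/2$, the empirical second moment matrix of $(1,\muv)$ is at least $c_3I$, by the law of large numbers. On this event, \eqref{eq:rule} gives
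\[
c_3\|(I-P)E\|_F^2\le2\varepsilon^2/9+2\sup\|\mathbf g\|^2,
\]
so $\|(I-P)E\|\le1/4$ for small $\varepsilon_0$. The map $\Theta=AP\bu$ then satisfies $\|D\Theta-I\|\le1/2$. It is therefore a diffeomorphism of $\R^p$, whose inverse has bounded derivatives of orders $1,\dots,s$. Let $\pi:\R^p\to\R^p$ be smooth, compactly supported and equal to the identity on $\cP$. The encoder $\mathbf q\mapsto\pi(\Theta^{-1}(A\bV\mathbf q))$ and the decoder $\bz\mapsto\bV^T\bu(\pi(\bz))$ form a perfect embedding, once the latent variable is padded with zeros.

\emph{Weights.} We use a counting argument on shifted grids, as in \cite{Sie}. Split $[0,1]^d$ into $K=h^{-d}$ cubes $x_i+[0,h]^d$, where $1/h=\lfloor2^{-d/2-4}/\varepsilon\rfloor$. For $\sigma\in\{\pm1\}^K$, let $g_\sigma$ equal $\sigma_i$ times the distance to the boundary on the $i$-th cube.

Let $\mathcal F$ be the set of scalar networks with at most $w$ active weights and $\ell$ layers. After idle neurons are removed, they belong to at most $(Cw)^{Cw}$ architectures with $O(w)$ weights and neurons. By \cite{BHLM}, each architecture has VC dimension at most $D=C\min\{w^2,w\ell\log(2w)\}$. Take for $w$ the integer part of the bound in (ii). Then $D/K$ is as small as we wish if $c$ is small. By Sauer's lemma, $\mathcal F$ produces at most $(Cw)^{Cw}(3K/D)^D\le\exp(K/16)$ sign patterns on any $K$ points.

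Fix $z\in[h/4,3h/4]^d$ and draw $\sigma$ uniformly. By Hoeffding's inequality, with probability at least $1-\exp(K/16-K/8)\ge1/2$, every $f\in\mathcal F$ has the wrong sign at $K/4$ or more of the points $x_i+z$. At each of those points $|f-g_\sigma|\ge h/4$. Integrating in $z$, any choice of $f_\sigma\in\mathcal F$ satisfies
\[
\E_\sigma\int(f_\sigma-g_\sigma)^2\ge(h/2)^d\,(K/8)\,(h/4)^2=2^{-d-7}h^2\ge2\varepsilon^2.
\]
So some $g_\sigma$ is at distance at least $\sqrt2\varepsilon$ from $\mathcal F$ in $L^2$. Take $\bu=(1,g_\sigma)$. The second component of $\bV\hq$ is a network with no more layers or weights than $\hq$, which proves (ii).
\end{proof}

\subsection{Matching upper bounds}

We can now state the main result. Let $\Lambda_s=\Lambda$ if $s=1+p/2$, and $\Lambda_s=1$ otherwise.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:s} and~\ref{ass:u} hold, let $\varepsilon,\delta\in(0,1)$, and suppose that
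\begin{equation}\label{eq:samples}
N_s\ge C\Bigl(\varepsilon^{-2p/(p+2)}\log\frac2\delta+(\Lambda_s/\varepsilon)^{p/s}\Bigr),\qquad N_t\ge C\varepsilon^{-1}.
\end{equation}
Choose $N$ by \eqref{eq:rule} and put $N_*=\min\{N,\varepsilon^{-d_*/s}\}$. With probability greater than $1-\delta$, the following holds. If $\bV$ is admissible, in particular under perfect embedding, then for every $\ell\in[\Lambda,\varepsilon^{-d/2}]$ there is a POD-DL-ROM $\bV\psi\circ\phi$ with $\cE_R<\varepsilon$ and at most $C\ell$ layers, in which
\begin{itemize}
\item the decoder has at most $C\bigl(N_*\varepsilon^{-d_*/s}\Lambda/\ell+\varepsilon^{-d_*/s}+N_*\Lambda^2\bigr)$ active weights;
\item the reduced network has at most $Cw(\ell)$ active weights, where
\[
w(\ell)=\frac{\varepsilon^{-d}}{\ell\,\bigl(1+\log(\varepsilon^{-d/2}/\ell)\bigr)}.
\]
\end{itemize}
If $s\ge3$, the total number of active weights is at most $Cw(\ell)$. This is $O(\varepsilon^{-d}\Lambda^{-2})$ for $\ell=\Lambda$, and $O(\varepsilon^{-d/2})$ for $\ell=\varepsilon^{-d/2}$.
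\end{theorem}

\begin{proof}
\emph{Sampling error.} We work on the event of Theorem~\ref{thm:dec} for the deterministic profile of Proposition~\ref{prop:red}(i). This event covers all admissible matrices at once. Summing the geometric series for $\kappa$ gives
\[
\kappa N_s^{-1/2-1/p}\le C\begin{cases}N_s^{-1/2-1/p},&s>1+p/2,\\ N_s^{-s/p}\log(2N_s),&s=1+p/2,\\ N_s^{-s/p},&s<1+p/2.\end{cases}
\]
Thus \eqref{eq:samples} ensures $\cE_S\le\varepsilon/4$.

\emph{POD error.} Let $h=c_0\varepsilon^{1/s}$, with $c_0\le1/2$ a small constant. Let $N_0=\min\{N,\lceil Ch^{-d_*}\rceil\}$, with $C$ from Proposition~\ref{prop:red}(ii). The matrix $\bV_0$ formed by the first $N_0$ columns of $\bV$ is admissible. The correlation matrix of the projected snapshots $\bV^T\mathbf U$ has eigenvalues $\sigma_1^2,\dots,\sigma_N^2$. The Eckart--Young theorem and Proposition~\ref{prop:red}(ii) therefore give
\[
\sum_{N_0<i\le N}\sigma_i^2\le Ch^{2s}\le m^2\varepsilon^2/72 .
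\]
Together with \eqref{eq:rule}, this yields $\cE_{POD}(\bV_0)^2\le\varepsilon^2/8$, that is, $\sqrt2\,\cE_{POD}(\bV_0)\le\varepsilon/2$.

\emph{Network error.} Write $\bV_0^T\bu=\Psi_*\circ\phi_*$. Extend the components of $\phi_*$ to Lipschitz functions on a cube containing $\PT$. Put $X=\varepsilon^{-d/2}/\ell\ge1$ and $a=\lceil C'X/\sqrt{1+\log X}\rceil$, with $C'\ge1$. Then $a\ge\sqrt X$, so $\log(a+2)\ge(1+\log X)/3$ and
\[
a^2\ell^2\log(a+2)\ge(C')^2\varepsilon^{-d}/3 .
\]
For $C'$ large, the theorem of Shen, Yang and Zhang gives a network $\phi$ with $\sup\|\phi-\phi_*\|\le h^s$, with $O(\ell)$ layers and with $O(a^2\ell)=O(w(\ell))$ weights.

Take $\psi$ from Proposition~\ref{prop:dec}; it has the size stated in the theorem. Since $h^s\le h$ and $\Psi_*$ is Lipschitz, on $\PT$ we have
\[
\|\psi\circ\phi-\Psi_*\circ\phi_*\|\le\|(\psi-\Psi_*)\circ\phi\|+C\|\phi-\phi_*\|\le Ch^s .
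\]
The last constant does not depend on $c_0$, so $\cE_{NN}<\varepsilon/4$ for $c_0$ small. Theorem~\ref{thm:dec} now gives $\cE_R(\bV_0\psi\circ\phi)<\varepsilon$. Appending $N-N_0$ zero outputs to $\psi$ costs no active weights and replaces $\bV_0$ by $\bV$.

Finally, let $s\ge3$. Using $d_*\le d$ and $\ell\le\varepsilon^{-d/2}$, the size of the decoder is at most
\[
C\bigl(\varepsilon^{-2d/3}\Lambda+\varepsilon^{-5d/6}\Lambda^2\bigr)/\ell\le C\varepsilon^{-d}/(\ell\Lambda)\le Cw(\ell).\qedhere
\]
\end{proof}

\begin{remark}[Optimality]
Let $n\ge d$. By Theorem~\ref{thm:lower}, both conditions in \eqref{eq:samples} are optimal, jointly in $\varepsilon$ and $\delta$, except possibly for the factor $\Lambda_s^{p/s}$. For $s\ge3$, the total number of weights is optimal for all depths $\Lambda\le\ell\le\varepsilon^{-\alpha}$ with fixed $\alpha<d/2$. At $\ell=\varepsilon^{-d/2}$ it is optimal among networks of any depth. For the remaining depths the gap is at most a factor $C\Lambda$.
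\end{remark}

\begin{remark}[Arbitrary compact parameter sets]\label{rem:compact}
Without \eqref{eq:dens}, the conclusion of Theorem~\ref{thm:upper} still holds if $N_s\ge C\delta^{-2}\varepsilon^{-4-d_*/s}$ and $N_t\ge C\varepsilon^{-1}$. To see this, argue as in \cite{BHKS} with $\Delta=\D\bigl(N_t^{-1}\sum_k\bu(\cdot,t_k)\bu(\cdot,t_k)^T\bigr)$. Every $P$ of rank at most $r=\lceil Ch^{-d_*}\rceil$ satisfies $\D g_P\le|\tr\Delta|+\sqrt r\|\Delta\|_F$. The right side has mean at most $2M^2\sqrt{r/N_s}$, so Markov's inequality gives \eqref{eq:rel} for these $P$ with $\tau_0=c\varepsilon^2$. The rest of the proof is unchanged.
\end{remark}

\section{Comparative analysis with existing estimates}\label{sec:comp}

Table~\ref{tab} compares the orders in the regime of smooth decoders considered in \cite{BFFM}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
&Brivio et al.\ \cite{BFFM}&Theorem~\ref{thm:upper}\\
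\midrule
Trajectories $N_s$&$\varepsilon^{-4}$ (implicit)&$\varepsilon^{-2p/(p+2)}$, optimal\\
Time steps $N_t$&$\varepsilon^{-2}$ (implicit)&$\varepsilon^{-1}$, optimal\\
Decoder weights, depth $O(\Lambda)$&$N\varepsilon^{-n/(s-1)}\Lambda$&$\min\{N,\varepsilon^{-d/s}\}\,\varepsilon^{-d/s}$\\
All weights, depth $O(\Lambda)$&$(\varepsilon^{-d}+N\varepsilon^{-n/(s-1)})\Lambda$&$\varepsilon^{-d}\Lambda^{-2}$, optimal\\
All weights, any depth&as above&$\varepsilon^{-d/2}$, optimal\\
\bottomrule
\end{tabular}
\caption{Orders for fixed $\delta$, with $n\ge d=p+1$, $s\ge3$ and $s>1+p/2$.}\label{tab}
\end{table}

\subsection{Snapshots: beyond the Monte Carlo rate}

In the regime of the table, the total number of snapshots drops from $\varepsilon^{-6}$ to $\varepsilon^{-1-2p/(p+2)}$, which is $o(\varepsilon^{-3})$ for every $p$. The bounds of \cite{BHKS,Lan,BBZ,RCR} call for at least $\varepsilon^{-2}$ independent samples, whereas \eqref{eq:samples} calls for $o(\varepsilon^{-2})$ as soon as $s>p/2$.

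The dependence of $\bV$ on the sample cannot be ignored. In the many-bumps example with $s=1$, the span of all the snapshots has zero empirical error and a true error of at least $cN_s^{-1/p}$. For $p>4$, the constant in the rate $O(N_s^{-1/4})$ of \cite{BFFM} must therefore depend on $N$ or $N_h$. Remark~\ref{rem:lip} gives a bound in which this dependence is explicit.

\subsection{Weights: the role of the smooth decoder}

The bound for the reduced network is a direct application of \cite{SYZ}. What makes it a bound for the whole model is that the decoder is smaller by a power of $\varepsilon$, for every $N$. Proposition~\ref{prop:red}(ii) explains why: a smooth embedding with fixed constants is itself a hypothesis of linear reducibility. Theorem~\ref{thm:lower}(ii) allows arbitrary ReLU coefficient networks, so no other POD+DNN architecture has a better order on this class.

\section*{Conclusions}

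We have determined the optimal orders of the number of trajectories, the number of time steps and the number of weights in the POD-DL-ROM approximation theorem, with constants independent of $N$ and $N_h$. The sample size retains a logarithmic gap at $s=1+p/2$. We make no optimality claim for $n\le p$, or for the network size when $s\le2$.

Like the theorem it improves, Theorem~\ref{thm:upper} is an existence result. The snapshots determine the POD basis, while the weights may depend on the whole solution map, and the deepest networks use weights of high precision. The cost of finding the weights by training is a separate question.

\appendix
\section{Proofs of the auxiliary results}\label{app}

\subsection{Proof of Proposition~\ref{prop:mc}}

Subtracting a multiple of the mean is an offset device in the spirit of \cite{LRS}. Step 4 compares regularized covariance matrices, as in \cite{RCR}, and bounds leverage by a sup-norm inequality, as in \cite{FS}. It uses the matrix Rosenthal inequality \cite[Corollary 7.4]{MJCFT}: independent, centered, bounded symmetric random matrices satisfy
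\begin{equation}\label{eq:ros}
\E\tr\Bigl[\Bigl(\sum_iY_i\Bigr)^8\Bigr]\le C\tr\Bigl[\Bigl(\sum_i\E Y_i^2\Bigr)^4\Bigr]+C\sum_i\E\tr[Y_i^8]
\end{equation}
with a universal constant.

We omit $t$, set $\eta=\gamma/26$, and let constants depend on $\eta$. Put
\[
b=\kappa N_s^{-1/2-1/p},\qquad r(P)=\|(I-P)\bu\|_\rho,\qquad r_0=\inf_{P\in\mathcal A}r(P).
\]
For a deterministic map $g$ with values in vectors, or in matrices with the Frobenius norm, independence gives
\begin{equation}\label{eq:var}
\E\|\D g\|^2\le\|g\|_\rho^2/N_s .
\end{equation}

\emph{Step 1: a partition.} Let $h=(c_{\cP}\eta^2N_s)^{-1/p}$, which is at most $1$ for $N_s\ge C_\gamma$. Take a maximal subset of $\cP$ with mutual distances greater than $2h$, and partition $\cP$ into its Voronoi cells. Each cell $\Omega$ has diameter at most $4h$ and, by \eqref{eq:dens}, mass $\rho(\Omega)\ge1/(\eta^2N_s)$. There are thus at most $2^J$ cells.

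Let $\bar g$ be the cellwise average of $g$, and let $g'=g-\bar g$. Both operations commute with linear maps and are contractions in $L^2(\rho)$. Moreover,
\begin{equation}\label{eq:h}
\sup\|g'\|\le4h\|g\|_{\Lip},\qquad h\kappa N_s^{-1/2}\le Cb,\qquad h\omega_J\le h\kappa2^{-J/2}\le Cb .
\end{equation}

\emph{Step 2: a deterministic reference map.} Choose $P_0\in\mathcal A$ with $r(P_0)\le r_0+b$. Let $F_0,\dots,F_J$ be the subspaces in the profile of $P_0\bu$. Redefine $F_{J+1}$ as the span of $F_J$ and the values of $\overline{P_0\bu}$, so that $\dim F_{J+1}\le2^{J+1}$. With $Q_j$ the projection onto $F_j$, set
\[
\by=Q_{J+1}P_0\bu,\qquad\be=\bu-\by,\qquad a=\|\be\|_\rho .
\]
We have $P_0\bu-\by=(I-Q_{J+1})\bigl((I-Q_J)P_0\bu\bigr)'$ and $(I-Q_j)\by=Q_{J+1}(I-Q_j)P_0\bu$. Hence
\begin{equation}\label{eq:ref}
a\le r_0+Cb,\qquad\|(I-Q_j)\by\|_{\Lip}\le\omega_j\quad(0\le j\le J).
\end{equation}

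Now let $P\in\mathcal A$ be arbitrary. Put $B=I-P$, $r=r(P)$ and $\bw=B(\bu+\by)$, so that $\|B\by\|_\rho\le r+a$ and $\|\bw\|_\rho\le2r+a$. Since $f_P=\|B\by\|^2+\langle\bw,\be\rangle$ and $\bw'=2B\by'+\be'-P\be'$,
\begin{equation}\label{eq:split}
f_P=\|B\by\|^2+\langle\bar\bw,\be\rangle+2\langle B\by',\be\rangle-\langle P\be',\be\rangle+\langle\be',\be\rangle .
\end{equation}
The variable $\D\langle\be',\be\rangle$ has mean zero and does not depend on $P$. We estimate the other four terms.

\emph{Step 3: the mixed terms.} Let $X^2=\sum_\Omega\|\D(1_\Omega\be)\|^2/\rho(\Omega)$. By \eqref{eq:var}, $\E X^2\le\eta^2a^2$. The Cauchy--Schwarz inequality over the cells gives
\begin{equation}\label{eq:t1}
\D\langle\bar\bw,\be\rangle\le\|\bar\bw\|_\rho X\le\eta(2r+a)^2+X^2/\eta .
\end{equation}

Next let $E_j=Q_{j+1}-Q_j$. Then $\|BE_j\|_F\le2^{(j+1)/2}$, $\sup\|E_j\by'\|\le4h\omega_j$, and
\[
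\D\langle B\by',\be\rangle=\sum_{j=0}^J\tr\bigl[BE_j\,\D(E_j\by'\be^T)\bigr].
\]
By \eqref{eq:var} and \eqref{eq:h},
\begin{equation}\label{eq:t2}
\E\sup_P|\D\langle B\by',\be\rangle|\le\sum_{j=0}^J2^{(j+1)/2}\,\frac{4h\omega_ja}{\sqrt{N_s}}\le Cab .
\end{equation}

For the third term the relevant subspaces depend on $P$, so we truncate $\be'$ at levels that do not. Let $F_j^P$ be the subspaces in the profile of $P\bu$, and let $\tilde Q_j$ project onto $F_j^P+PF_j$. These spaces are nested, $\tilde Q_0=0$, and $\tilde Q_j$ has rank at most $2^{j+1}$. From $P\be'=(P\bu)'-P\by'$ and \eqref{eq:ref} we get
\[
\sup\|(I-\tilde Q_j)P\be'\|\le8h\omega_j\qquad(0\le j\le J).
\]
Let $\chi_j$ be the indicator of $\{\eta\|\be'\|\le8h\omega_j\}$. It is nonincreasing in $j$ and does not depend on $P$. Let $j_0(\muv)$ be the first $j<J$ with $\chi_j(\muv)=0$, or $J$ if there is none. Pointwise,
\[
P\be'=\sum_{j<J}(\tilde Q_{j+1}-\tilde Q_j)P\,\chi_j\be'+(I-\tilde Q_{j_0})P\be',
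\]
and the last vector has norm at most $\eta\|\be'\|+8h\omega_J$. For this vector we bound the integral and the empirical mean separately. For the sum we argue as in \eqref{eq:t2}, using $\|\chi_j\be'\|\le8h\omega_j/\eta$. The result is
\begin{equation}\label{eq:t3}
\begin{aligned}
\E\sup_P|\D\langle P\be',\be\rangle|&\le\sum_{j<J}2^{j/2+1}\,\E\|\D(\chi_j\be'\be^T)\|_F+2\eta a^2+16h\omega_Ja\\
&\le2\eta a^2+Cab .
\end{aligned}
\end{equation}

\emph{Step 4: the quadratic term.} On $F_{J+1}$, let $\Sigma=\int\by\by^Td\rho$ and $\Delta=\D(\by\by^T)$. Since $0\preceq B\preceq I$,
\begin{equation}\label{eq:t4}
\D\|B\by\|^2\le\eta\|B\by\|_\rho^2+\tr[(\Delta-\eta\Sigma)_+]\le\eta(r+a)^2+\eta\int_0^\infty\mathcal N(x)\,dx,
\end{equation}
where $\mathcal N(x)$ counts the eigenvalues of $\Delta-\eta\Sigma$ larger than $\eta x$.

Fix $x>0$ and use the inner product with $(\bv,\bv)_x=\bv^T\Sigma\bv+x\|\bv\|^2$. Let $H_j=F_{J+1}\cap F_j^\perp$, the complement being Euclidean. If $\bv\in H_j$ and $(\bv,\bv)_x\le1$, then $\|\bv^T\by\|_\rho\le1$ and $\|\bv^T\by\|_{\Lip}\le\omega_j/\sqrt x$. By \eqref{eq:GN},
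\begin{equation}\label{eq:lev}
\sup(\bv^T\by)^2\le\beta_j:=C(\omega_j^2/x)^\theta .
\end{equation}
Let $j_1$ be the first $j\le J$ with $\beta_j\le N_s$, or $J+1$ if there is none. Choose an $x$-orthonormal basis $(\bv_i)$ of $H_{j_1}$ in blocks, block $j$ spanning the $x$-orthogonal complement of $H_{j+1}$ in $H_j$, for $j_1\le j\le J$. Block $j$ has at most $2^{j+1}$ elements.

Let $\bz=(\bv_i^T\by)_i$, with blocks $\bz_j$. Then $\int\bz\bz^Td\rho\preceq I$. Also, \eqref{eq:lev} gives $S_j:=\sum_{i\ge j}\|\bz_i\|^2\le\beta_j$ pointwise, and in particular $\|\bz\|^2\le N_s$. Telescoping,
\[
\|\bz\|^{10}=\sum_{j=j_1}^J(S_j^5-S_{j+1}^5)\le5\sum_{j=j_1}^J\beta_j^4\|\bz_j\|^2,\qquad\text{so}\qquad\int\|\bz\|^{10}d\rho\le10\sum_{j=j_1}^J2^j\beta_j^4 .
\]
Let $G=\int\|\bz\|^2\bz\bz^Td\rho$. For a unit vector $\mathbf a$, the measure $(\mathbf a^T\bz)^2d\rho$ has mass at most one, so H\"older's inequality gives $(\mathbf a^TG\mathbf a)^4\le\int\|\bz\|^8(\mathbf a^T\bz)^2d\rho$. Summing over an eigenbasis of $G$ yields $\tr[G^4]\le\int\|\bz\|^{10}d\rho$.

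Apply \eqref{eq:ros} to $Y_i=N_s^{-1}\bigl(\int\bz\bz^Td\rho-\bz(\muv_i)\bz(\muv_i)^T\bigr)$. Here $\sum_i\E Y_i^2\preceq G/N_s$, and
\[
\sum_i\E\tr[Y_i^8]\le2^8N_s^{-7}\int\|\bz\|^{16}d\rho\le2^8N_s^{-4}\int\|\bz\|^{10}d\rho .
\]
Therefore $\E\tr[(\D(\bz\bz^T))^8]\le C\sum_{j=j_1}^J2^j(\beta_j/N_s)^4$.

The inequality $\bv^T\Delta\bv>\eta(\bv,\bv)_x$ holds for all nonzero $\bv$ in a subspace of dimension $\mathcal N(x)$. Intersect this subspace with $H_{j_1}$. By the min-max principle, $\D(\bz\bz^T)$ has at least $\mathcal N(x)-\dim F_{j_1}$ eigenvalues larger than $\eta$. Since $\dim F_{j_1}\le2\sum_{j<j_1}2^j$, we obtain
\[
\E\mathcal N(x)\le C\sum_{j=0}^J2^j\min\Bigl\{1,\ \bigl(\omega_j^2N_s^{-1/\theta}/x\bigr)^{4\theta}\Bigr\}.
\]
As $4\theta\ge4/3>1$, integration in $x$ gives
\begin{equation}\label{eq:t5}
\E\int_0^\infty\mathcal N(x)\,dx\le CN_s^{-1/\theta}\sum_{j=0}^J2^j\omega_j^2\le Cb^2 .
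\end{equation}

\emph{Step 5: conclusion.} Combine \eqref{eq:split}--\eqref{eq:t4} and \eqref{eq:t5} with $(r+a)^2+(2r+a)^2\le10r^2+4a^2$. We get $\D f_P\le10\eta\,r(P)^2+\Xi$ for all $P\in\mathcal A$, where the random variable $\Xi$ does not depend on $P$. By \eqref{eq:ref},
\[
\E\,\Xi\le7\eta a^2+Cab+Cb^2\le8\eta a^2+Cb^2\le16\eta r_0^2+Cb^2 .
\]
Since $r(P)\ge r_0$, we have $\D f_P-26\eta\,r(P)^2\le\Xi-16\eta r_0^2$. Taking the supremum and then the expectation completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:red}}

Suppose that $\mathcal Z\subset\R^n$ is covered by $K$ balls $B(\bz_i,h)$, with $h\le1$. Let $Q$ project onto the span of the vectors $D^\alpha\Psi_*(\bz_i)$, $|\alpha|<s$, which has dimension at most $CK$. All derivatives of $g=(I-Q)\Psi_*$ of order less than $s$ vanish at each $\bz_i$. By Taylor's formula, on $B(\bz_i,2h)$ the map $g$ is bounded by $Ch^s$ and is $Ch^{s-1}$-Lipschitz.

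Two points of $\mathcal Z$ at distance at most $h$ lie in one such ball. For points further apart, $\|g(\bz)-g(\tilde\bz)\|\le Ch^s\le Ch^{s-1}\|\bz-\tilde\bz\|$. So both bounds hold on all of $\mathcal Z$.

For (ii), take $\mathcal Z=\phi_*(\PT)$. This set has bounded diameter in $\R^n$ and is a Lipschitz image of a bounded subset of $\R^d$, so we can take $K\le Ch^{-d_*}$.

For (i), take $\mathcal Z=\phi_*(\cP\times\{t\})$, for which $K\le Ch^{-p}$. For $j\ge1$ put $h_j=C'2^{-j/p}$, with $C'$ so large that the space above has dimension at most $2^{j-1}$ whenever $h_j\le1$. When $h_j>1$, use the space $\{0\}$. Let $F_j$ be the sum of the first $j$ of these spaces, so that $\dim F_j\le2^j$. The residual has Lipschitz norm at most $Ch_j^{s-1}$ if $h_j\le1$. For the boundedly many other indices it has norm at most $\max\{M,L\}$.\qed

\subsection{Proof of Proposition~\ref{prop:dec}}

We combine local Taylor expansions \cite{Y17}, restricted to the occupied cells \cite{NI}, with bit extraction \cite{BMM} on separated subgrids \cite{Y18}. We also use \cite[Proposition 3]{Y17}: the product of two bounded numbers can be computed within $\tau\le1/2$ using $O(\log\tau^{-1})$ layers and weights.

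Let $\mathcal Z$ be the neighborhood in the statement. After a translation, $\mathcal Z\subset B(0,C)$. Write $\zeta=\bz/h$. Let $\mathcal I$ be the set of $\nu\in\mathbb Z^n$ with $\|\zeta-\nu\|_\infty<1$ for some $\bz\in\mathcal Z$, so that $|\mathcal I|\le Ch^{-d_*}$. The tensor product hat functions form a partition of unity, hence
\begin{equation}\label{eq:taylor}
\sum_{\nu\in\mathcal I}\sum_{|\alpha|<s}\Bigl(\prod_{i=1}^n(1-|\zeta_i-\nu_i|)_+\Bigr)(\zeta-\nu)^\alpha\,\mathbf c_{\nu,\alpha},\qquad\mathbf c_{\nu,\alpha}=\frac{h^{|\alpha|}}{\alpha!}D^\alpha\Psi_*(h\nu),
\end{equation}
is within $Ch^s$ of $\Psi_*$ on $\mathcal Z$.

Round every entry of $\mathbf c_{\nu,\alpha}$ to a uniform grid in $[-C_2,C_2]$ with step at most $\tau=h^s/\sqrt{N_0}$. This changes \eqref{eq:taylor} by at most $Ch^s$. The data of one node now consist of $N_b\le CN_0\log h^{-1}$ bits. Let $\beta$ be the largest power of two not exceeding $\min\{\ell,N_b\}$, and pack these bits into integers $a_{\nu,k}<2^\beta$, $k\le\lceil N_b/\beta\rceil$.

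We treat each of the $3^n$ residue classes of $\nu$ modulo $3$ separately and add the results. Fix one class. At most one of its nodes satisfies $\|\zeta-\nu\|_\infty<1$; call it active.

\emph{Local coordinates.} For each $i$, let $\lambda_i(\zeta_i)$ be the sum of the univariate hats centered at the integers of the given residue. Let $\xi_i(\zeta_i)$ equal $\zeta_i-\nu_i$ within distance one of each such integer $\nu_i$, and be linear in between. On $\mathcal Z$ these functions are bounded by one and have $O(h^{-1})$ linear pieces, so they cost $O(h^{-1})$ weights. If no node is active, then $\prod_i\lambda_i=0$.

\emph{Look-up.} The function $\Pi_\nu=\bigl(1-\sum_i(|\zeta_i-\nu_i|-1)_+\bigr)_+$ equals $1$ if $\|\zeta-\nu\|_\infty\le1$, and $0$ if $\|\zeta-\nu\|_\infty\ge2$. The sums $\sum_\nu a_{\nu,k}\Pi_\nu$ over the nodes of $\mathcal I$ in the class therefore return the integers of the active node, if there is one. They cost $O(1)$ layers and $O(h^{-d_*}(1+N_b/\ell))$ weights.

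\emph{Unpacking.} The leading bit of an integer $0\le a<2^\beta$ is $(a-2^{\beta-1}+1)_+-(a-2^{\beta-1})_+$. Removing and accumulating $\beta/2$ bits in this way splits $a$ into its two halves, using $O(\beta)$ layers of constant width. Repeating the operation on both halves in parallel produces all the bits with $O(\beta)$ layers and $O(\beta\log(2\beta))$ weights. Over all $k$, the cost is $O(N_b\log(2N_b))=O(N_0\log^2h^{-1})$ weights. This also covers carrying the $\lambda_i$ and $\xi_i$ through these layers. Each rounded entry is a fixed affine function of its bits. We clip it to $[-C_2,C_2]$, so that it stays bounded when no node is active.

\emph{Products.} For each $\alpha$ and each of the $N_0$ outputs, multiply the clipped entry by $\xi^\alpha\prod_i\lambda_i$ within $\tau$. There are at most $n+s$ bounded factors, so all these products cost $O(\log h^{-1})$ layers and $O(N_0\log h^{-1})$ weights. On $\mathcal Z$, the exact products sum to the rounded version of \eqref{eq:taylor}. The additional error is at most $C\sqrt{N_0}\,\tau=Ch^s$. Adding the costs of the four stages proves the proposition.\qed

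\end{document}
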